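\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{On Necessary and Sufficient Conditions for Local Resilient Control of Single-Input Nonlinear Systems under Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which nonlinear plants can be locally stabilized when a Denial-of-Service (DoS) attacker, limited only in the time it spends jamming, can freeze the actuator. We prove an alternative for smooth single-input control-affine plants that satisfy the Lie algebra rank condition. If the homogeneous approximation of Hermes is null controllable, every exponential rate can be achieved under some positive percentage of DoS. If it is not, attacks of arbitrarily small total duration keep every causal controller from achieving a certain finite rate. That rate is only polynomial when the linearization has imaginary spectrum. When the rank condition is attained at second order and no uncontrollable mode is on the imaginary axis, a similar alternative holds for stability itself, and a frequency-domain test decides it. The controllers run at a finite sampling rate if the DoS intervals have a minimum length. The negative results use arbitrarily short intervals.
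\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, an adversary can harm it simply by blocking transmissions. During such a \emph{Denial-of-Service} (DoS) attack the actuator keeps applying the last value it received. One would like to know which plants can be controlled in spite of this.

For nonlinear plants the question was taken up by De Persis and Tesi \cite{DT14,DT16}. They bound only the time during which the attacker is active. Building on event-based control \cite{Tab}, they show that a positive percentage of DoS is tolerated under two hypotheses. The plant must have a smooth feedback that is input-to-state stabilizing with respect to measurement errors, and its Lyapunov function must satisfy a growth condition. Later work covers output feedback \cite{Dolk} and design by linearization \cite{Kato}. For linear plants see \cite{DT15,FT}. These nonlinear results are sufficient conditions, and they start from a suitable stabilizer or a stabilizable linearization. They do not tell whether a plant outside their scope can be made resilient by another design.

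The difficult plants are those with uncontrollable linearization. Even without DoS they are hard to classify. There are sufficient conditions for small-time local controllability \cite{Su83,Su87} and necessary ones \cite{BM18,BM24}, separated by a wide gap. The reason is that fast oscillations of the input allow terms of high order to overcome terms of low order. This led Agrachev to ask whether finitely many derivatives decide the property at all \cite{Agr,Jaf}.

We show that the requirement of resilience removes this difficulty. The results are local, and concern smooth control-affine plants that satisfy the Lie algebra rank condition.

i) For a single input, every exponential rate is achievable under some positive percentage of DoS \emph{if and only if} one polynomial system, the homogeneous approximation of Hermes \cite{Her,BS}, is null controllable. The property therefore depends on finitely many derivatives of the plant.

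ii) If this condition fails, attacks of arbitrarily small total duration impose a finite limit on the rate of convergence. The limit applies to all causal controllers, whatever their memory and sampling rate. If the linearization has imaginary spectrum, it excludes exponential convergence altogether.

iii) Suppose, still for a single input, that the rank condition is attained at second order and that no uncontrollable mode is on the imaginary axis. Then a Hautus-type test decides between exponential stability under a positive percentage of DoS and loss of Lyapunov stability under arbitrarily small attacks.

iv) Small-time local controllability is neither necessary nor sufficient for resilience.

The main contribution is necessity. The sufficiency proof, which allows any number of inputs, combines the time accounting of \cite{DT14} with the known fact that homogeneous systems of degree zero can be stabilized at a fixed sampling rate \cite{Gru}. The closest necessary conditions known to us are the quadratic obstructions of Beauchard and Marbach \cite{BM18}, which assume that derivatives of the input are small. Here the input may oscillate arbitrarily fast. We show that the attacker can force it to be \emph{nonsingular} for the approximation, with a margin that the neglected terms cannot erase. The conclusion then follows as in Coron's return method \cite{Cor}.

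Section \ref{s:frame} describes the framework and Section \ref{s:prep} collects the tools. Section \ref{s:suff} constructs the controller. The main result is in Section \ref{s:nec}, and Section \ref{s:two} treats stability without a rate. Section \ref{s:conc} concludes. The lemmas are proved in the Appendix.

\section{Framework and problem overview}\label{s:frame}

The plant is
\begin{equation}\label{plant}
\dot x=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad x\in\R^n,\quad f_0(0)=0,
\end{equation}
where the vector fields are $C^\infty$ near the origin.

A DoS signal, or attack, is a locally finite union $H$ of intervals $H_i=[h_i,h_i+\tau_i[$. Intervals that touch are merged. We write $\Xi(t)=H\cap[0,t]$, and $|H|$ for the measure of $H$. A \emph{$\kappa$-attack} consists of finitely many intervals and has $|H|\le\kappa$. The following constraint is the one of \cite{DT14}.

\begin{assumption}\label{a:dos}
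For some $\kappa\ge0$ and $\tau>1$, $|\Xi(t)|\le\kappa+t/\tau$ for all $t\ge0$.
\end{assumption}

Let $S_k\subset\R^n$ be spanned by the values at the origin of the iterated Lie brackets of $f_0,\dots,f_m$ with at most $k$ factors from $f_1,\dots,f_m$. The number of factors $f_0$ is unrestricted. Thus $S_1$ is the controllable subspace of the linearization.

\begin{assumption}\label{a:rank}
$S_r=\R^n$ for some $r$, which we take minimal.
\end{assumption}

This is the Lie algebra rank condition. It is in force throughout.

\begin{definition}
A \emph{controller} assigns to each initial state near the origin and each attack a measurable, locally bounded input $u$, defined at every time, such that:

(C1) $u$ is constant on the closure of each DoS interval;

(C2) $u(t)$ depends only on $x(0)$ and $H\cap[0,t[$.
\end{definition}

This includes static, dynamic, discontinuous and event-based feedback, with or without acknowledgments. For a sample-and-hold loop one takes the left-continuous version of the input, and $u=0$ until the first successful transmission.

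\begin{definition}
A controller is \emph{$(\beta,\tau)$-resilient} if for every $\kappa$ there are $R,C>0$ such that
\[
\|x(t)\|\le C\|x(0)\|^{1/r}e^{-\beta t},\qquad t\ge0,
\]
whenever $\|x(0)\|\le R$ and the attack satisfies Assumption \ref{a:dos}.
\end{definition}

The problem is to determine the plants for which such controllers exist.

\section{A preparatory analysis}\label{s:prep}

\subsection{The homogeneous approximation}

Define positive integer weights $w_1\le\dots\le w_n=r$ by requiring that exactly $\dim S_k$ of them are at most $k$. Give $x_i$ the degree $w_i$, and set
\[
\delta_\eps x=(\eps^{w_1}x_1,\dots,\eps^{w_n}x_n),\qquad \rho(x)=\max_i|x_i|^{1/w_i}.
\]
We use the following classical fact \cite{BS,Her}. There are smooth local coordinates in which every monomial in the Taylor series of the $i$-th component of $f_0$ has weighted degree at least $w_i$, and the same holds for $f_1,\dots,f_m$ with $w_i-1$. Fix such coordinates. Keeping only the monomials for which equality holds gives the \emph{homogeneous approximation}
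\[
\hat\Sigma:\qquad \dot\xi=\hat f(\xi,v)=\hat f_0(\xi)+\sum_jv_j\hat f_j(\xi).
\]
For $r=1$ it is the linearization. It is \emph{null controllable} if every state can be steered to the origin in finite time by a bounded measurable input. We record four properties.

\emph{Scaling.} If $(\xi,v)$ is a trajectory of $\hat\Sigma$, so is $(\delta_\eps\xi,\eps v)$.

\emph{Cascade form.} The coordinates $\xi^{(k)}$ of weight $k$ satisfy
\begin{equation}\label{cascade}
\dot\xi^{(k)}=A_k\xi^{(k)}+P_k(\xi^{(1)},\dots,\xi^{(k-1)},v),
\end{equation}
where $P_k$ is homogeneous of degree $k$ when $v$ has degree one. The $A_k$ are the diagonal blocks of the block triangular matrix $Df_0(0)$.

\emph{Remainder.} Let $(x,u)$ be a trajectory of the plant near the origin and $0<\eps\le1$. By Taylor's formula, $X=\delta_\eps^{-1}x$ and $v=u/\eps$ satisfy
\begin{equation}\label{rem}
\|\dot X-\hat f(X,v)\|\le C\eps(1+\|v\|)(1+\|X\|)^{r+1}.
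\end{equation}

\emph{Brackets.} Choose brackets $B_1,\dots,B_n$ that are independent at the origin, $B_j$ having $w_j$ input factors. By the Jacobi identity they can be taken of the form $[f_{i_k},[\dots,[f_{i_1},f_{i_0}]]]$ with $i_0\ge1$. Let $\hat B_j$ be the same brackets of $\hat\Sigma$. The $i$-th component of $\hat B_j$ is homogeneous of degree $w_i-w_j$. The matrices $(\hat B_j(\xi))$ and $(B_j(0))$ are thus block triangular, one lower and one upper, with the same diagonal blocks. Hence
\begin{equation}\label{det}
\det(\hat B_1(\xi),\dots,\hat B_n(\xi))\ \text{is a nonzero constant.}
\end{equation}

We need to follow $\hat\Sigma$ over long intervals. Put
\[
\sigma=\max\{|\mathrm{Re}\,\lambda|:\lambda\text{ is an eigenvalue of }Df_0(0)\},\qquad \Gamma(t)=(1+t)e^{\sigma t}.
\]
Given a large parameter $\Lambda$, call a quantity \emph{moderate} if its size is at most $\Lambda^c$, and \emph{appreciable} if its size is at least $\Lambda^{-c}$. The exponent $c$ may change from line to line but depends only on the plant. Constants are absorbed by taking $\Lambda$ large. Let $\Phi^v_{t,s}$ be the flow of $\hat\Sigma$ from time $s$ to time $t$.

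\begin{lemma}\label{l:flow}
Let $\Gamma(T)=\Lambda$, $s,t\in[0,T]$ and $\|v\|\le5$. Then $\Phi^v_{t,s}$ is a polynomial map of degree at most $r$ with moderate coefficients. For every absolutely continuous curve $X$,
\begin{equation}\label{alek}
X(t)-\Phi^v_{t,s}(X(s))=\int_s^tD\Phi^v_{t,t'}(X)\,\big(\dot X-\hat f(X,v)\big)\,dt'.
\end{equation}
The same holds, with a larger degree, for $\hat\Sigma$ together with its adjoint equation $\dot p=-p\,D_\xi\hat f(\xi,v)$.
\end{lemma}

In particular, two solutions with inputs $v,v'$ and the same moderate value at one time differ by at most $\Lambda^c\sup\|v-v'\|$.

\subsection{DoS attacks of small total duration}

The mere possibility of an attack prevents the use of large inputs.

\begin{lemma}\label{l:input}
Let $m=1$ and $\kappa>0$, and fix a controller and an initial state. Suppose that $\|x(t)\|\le B(t)$ under all $\kappa$-attacks, where $B$ is nonincreasing and $B(0)$ is small. Then $|u(t)|\le C_\kappa B(t)$ under all $\kappa/2$-attacks.
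\end{lemma}

The attacker would like to strike when the input is largest, but the controller may answer with a still larger input. The next lemma, a maximal point argument of a kind familiar from blow-up analysis, shows that this escalation ends before the attacker's time is spent.

\begin{lemma}\label{l:peak}
Let $\kappa_0,a>0$ and $\gamma\ge0$. To each $\kappa_0$-attack $H$ let there correspond a function $q_H:[0,\infty[\,\to[0,\bar\eps]$, with $q_H(t)$ depending only on $H\cap[0,t[$ and $q_\emptyset\not\equiv0$. Let $\bar\eps$ be small enough in terms of $\kappa_0$ and $a$. Then there are $t_0$ and $H^0\subset[0,t_0[$, with $\eps:=q_{H^0}(t_0)>0$, that have the following property. Every $H$ obtained by adding to $H^0$ an $\eps^a$-attack contained in $[t_0,\infty[$ is a $\kappa_0$-attack, and
\[
q_H(t)\le4\eps e^{\gamma(t-t_0)}\quad\text{for all }t\ge0 .
\]
\end{lemma}

The last tool is a standard estimate of Remez type.

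\begin{lemma}\label{l:remez}
Let $q$ solve a fixed real linear differential equation of order $d$ with constant coefficients. Suppose that $\max_{k<d}|q^{(k)}|\ge\mu$ on an interval of length at most $T$. For $0<\vartheta<1/2$, the part of this interval where $|q|<\vartheta\mu$ has at most $C(1+T)$ components and measure at most $C(1+T)\vartheta^{1/d}$.
\end{lemma}

\section{Resilient control and finite sampling rate}\label{s:suff}

In this section $m$ is arbitrary. We consider two transmission logics with a parameter $\Delta>0$, both starting at $t=0$. The \emph{ideal} logic makes an attempt $\Delta$ after each success and, if blocked, transmits when the DoS interval ends. The \emph{periodic} logic makes attempts at the multiples of $\Delta$. As in \cite{DT14}, a finite sampling rate requires a bound $\tau_i\ge\tau_*>0$, since otherwise all attempts can be blocked at negligible cost.

Let $\bar\Xi(t)$ be the set of $s\le t$ such that no transmission succeeds in $]s-\Delta,s]$. For the ideal logic $\bar\Xi(t)\subset\Xi(t)$. For the periodic logic each DoS interval is prolonged by at most $\Delta$, so
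\begin{equation}\label{stale}
|\bar\Xi(t)|\le(1+\Delta/\tau_*)|\Xi(t)|.
\end{equation}

\begin{theorem}\label{t:suff}
Let Assumption \ref{a:rank} hold.

a) If every state of $\hat\Sigma$ can be steered arbitrarily close to the origin, there is a $(\beta,\tau)$-resilient sample-and-hold controller for some $\beta>0$ and $\tau>1$. For all small $\Delta$ it works with the ideal logic, and with the periodic logic against attacks with $\tau_i\ge\Delta$.

b) If $\hat\Sigma$ is null controllable, a) holds for every $\beta>0$, with $\tau$ depending on $\beta$.

c) Suppose that $\hat\Sigma$ is null controllable in arbitrarily short time. Then for all $\beta>0$, $\tau>1$ and $\tau_*>0$, some controller with periodic logic is $(\beta,\tau)$-resilient against attacks with $\tau_i\ge\tau_*$.
\end{theorem}

\begin{proof}
For $0<\theta<1$, a \emph{$\theta$-library} is a finite set of $C^1$ inputs $v:[0,T_v]\to\R^m$ such that each $\xi$ with $\rho(\xi)=1$ is steered by one of them into $\{\rho\le\theta/2\}$. Let $T$ bound their lengths and $V$ their values. Under the hypothesis of a), a $1/2$-library exists by compactness.

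Under the hypothesis of b), $\theta$-libraries exist for all $\theta$ with $T_v=T$ and $V$ independent of $\theta$. Indeed, by (\ref{det}) and Krener's theorem \cite{Kre}, there is an input with $n$ constant pieces, of arbitrarily small total length, whose endpoint $\xi^*$ from the origin has rank $n$ as a function of the lengths of the pieces. By the implicit function theorem, all states near the origin can be steered to $\xi^*$ by adjusting these lengths. Then steer $\xi^*$ to the origin and rest there. After scaling, all of $\{\rho=1\}$ is steered to the origin with a common time $T$ and bound $V$. Smoothing and compactness give the libraries. In case c), $T$ can be arbitrarily small.

\emph{The controller.} Time is divided into rounds. A round starts at a successful transmission instant $s_j$. The controller sets $\eps_j=\rho(x(s_j))$ and picks an input $v$ of the library suited to $\delta_{\eps_j}^{-1}x(s_j)$. At each successful instant $t<s_j+T_v$ it sends $\eps_jv(t-s_j)$. The next round starts at the first successful instant $s_{j+1}\ge s_j+T_v$. If $\eps_j=0$ the input is zero from then on. Let $d_j$ be the measure of the part of the round that lies in $\bar\Xi$. The round has length $L_j\le T_v+\Delta+d_j$.

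\emph{Two estimates.} During the round $|\dot x_i|\le C(\rho(x)+\eps_j)^{w_i}$. So $U=\eps_j^{2r!}+\sum_ix_i^{2r!/w_i}$ satisfies $\dot U\le CU$, and while the state is near the origin
\begin{equation}\label{grow}
\rho(x(t))\le Me^{\omega(t-s_j)}\eps_j .
\end{equation}
Here $M\ge1$ and $\omega\ge0$ depend only on the plant and on $V$. The same bound holds from time $0$ until the first round.

Next, there are $\eta\in\,]0,1]$ and $\eps_*>0$ such that
\begin{equation}\label{contract}
\Delta\le\eta,\quad d_j\le\eta,\quad \eps_j\le\eps_*\quad\Longrightarrow\quad\eps_{j+1}\le\theta\eps_j .
\end{equation}
In fact, $u/\eps_j$ then differs from $v$ by $O(\eta)$ in $L^1$, and $0\le L_j-T_v\le2\eta$. Hence (\ref{contract}) follows from (\ref{rem}) and continuous dependence.

\emph{Parts a) and b).} Choose $\beta$ in case a), and $\theta$ in case b), so that $\theta\le e^{-2\beta(T+2)}$. Use (\ref{contract}) when $d_j\le\eta$ and (\ref{grow}) when $d_j>\eta$. For a large $K$, independent of $\Delta\le\eta$, both give $\eps_{j+1}\le e^{-2\beta L_j+Kd_j}\eps_j$. Applying (\ref{grow}) to the initial segment and to the unfinished round,
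\[
\rho(x(t))\le Ce^{-2\beta t+K|\bar\Xi(t)|}\rho(x(0)).
\]
For both logics $|\bar\Xi|\le2|\Xi|$. With $\tau\ge2K/\beta$ we get $\rho(x(t))\le Ce^{2K\kappa}e^{-\beta t}\rho(x(0))$. For small $x(0)$ the state thus never leaves the region where the estimates hold. Finally, $\|x\|\le C\rho(x)\le C'\|x\|^{1/r}$ near the origin.

\emph{Part c).} Choose $T$ with $(1+3T/\tau_*)/\tau<1$, and let $\Delta\le T$. Let $n_c$ be the number of rounds completed by time $t$ without a failed attempt. A DoS interval meets at most one round, so at most $|\Xi(t)|/\tau_*$ other rounds have been completed. Each round spends at most $2T$ outside $\bar\Xi$. By (\ref{stale}),
\[
2Tn_c\ge t-(1+3T/\tau_*)(\kappa+t/\tau)-2T .
\]
By (\ref{grow}) and (\ref{contract}), $\rho(x(t))\le M^{t/T+2}e^{\omega t}\theta^{n_c}\rho(x(0))$. Since $M$ and $\omega$ do not depend on $\theta$, it suffices to take $\theta$ small and then $\Delta$ small.
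\end{proof}

\begin{remark}
Suppose that every bracket with an odd number of factors $f_0$ and an even number of each of $f_1,\dots,f_m$ has its value at the origin in $S_{k-1}$, where $k\ge2$ is its number of input factors. These brackets of $\hat\Sigma$ then vanish at the origin. By Sussmann's theorem \cite{Su87}, an analytic system with this property and the rank condition is small-time locally controllable. Applying this to $\hat\Sigma$ in reversed time, and scaling, gives the hypothesis of c). Thus c) covers all driftless plants, such as the unicycle, and all single-input plants that satisfy the Hermes condition $S_{2k}=S_{2k-1}$.
\end{remark}

\section{DoS-induced controllability}\label{s:nec}

We now prove the converse. Suppose that a controller brings the plant to rest with an input of size $\eps$. The rescaled input then brings $\hat\Sigma$ almost to rest. This alone says little, because the input may be singular or may average to almost zero. The next result shows that a controller which succeeds against every short attack must, against one of them, use a robustly nonsingular input.

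\begin{proposition}\label{p:force}
Let $m=1$. There is $c_1>0$ such that the following holds for all large $\Lambda$, with $\Gamma(T)=\Lambda$. Let $\xi_0\in\R^n$ and $t_0\in[0,T]$. Suppose that to every $\Lambda^{-1}$-attack contained in $[t_0,T[$ there corresponds an input $v:[0,T]\to[-4,4]$, in accordance with (C1) and (C2). Suppose that $|v(t_0)|=1$, and that the solution of $\hat\Sigma$ with $\xi(0)=\xi_0$ always satisfies
\begin{equation}\label{end}
\|\xi(T)\|+|v(T)|\le\Lambda^{-c_1}.
\end{equation}
Then $\xi_0$ can be steered exactly to the origin.
\end{proposition}

\begin{proof}
The proof has a bounded number of steps. None of the exponents that arise depends on $c_1$, which is chosen last.

By (\ref{end}) and Lemma \ref{l:flow}, $\xi_0$ is moderate. So are all trajectories below and their velocities. A \emph{node} is a time $t\in[t_0,T]$ together with an attack on $[t_0,t[$. By (C2) it determines $\xi$ and $v$ on $[0,t]$. It is \emph{live} if $\xi(t)$ is appreciable. At a live node $T-t$ is appreciable, by (\ref{end}).

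\emph{Step 1: a first live node.} Jam from $t_0$ for a time $\Lambda^{-2}$. This interval ends before $T$, since $|v|=1$ on its closure. In (\ref{cascade}) we have $\dot\xi^{(1)}=A_1\xi^{(1)}+bv$ with $b\ne0$. So $\|\xi^{(1)}\|\ge\Lambda^{-2}/C$ somewhere in the interval, and we stop there.

\emph{Step 2: removing one factor from a bracket.} Let $p$ be the solution of the adjoint equation with a given unit initial value $p_0$. It is both moderate and appreciable. Let $B$ be one of the inner brackets of $\hat B_1,\dots,\hat B_n$, including $\hat f_1$. Put
\[
\varphi=pB(\xi),\qquad \varphi_0=p[\hat f_0,B](\xi),\qquad \varphi_1=p[\hat f_1,B](\xi).
\]
\emph{Claim. From a live node at which $|\varphi_0|+|\varphi_1|$ is appreciable, the attacker can reach a live node at which $\varphi$ is appreciable, jamming for a time at most $2\Lambda^{-2}$.}

For a function of $(\xi,p,v)$, let $F$ denote its derivative along the state and adjoint equations with $v$ held constant. Then
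\[
g:=F\varphi=\varphi_0+v\varphi_1,\qquad Fg=F\varphi_0+vF\varphi_1 .
\]

It suffices to reach, at cost $\Lambda^{-2}$, a live node where $|g|+|Fg|$ is appreciable. Indeed, jamming from such a node $t$ gives
\[
\varphi(t+s)=\varphi+sg+\tfrac12s^2Fg+O(\Lambda^cs^3).
\]
For $h\le1$, the quadratic part has modulus at least $h^2(|g|+|Fg|)/C$ somewhere on $[0,h]$. If $h\le\Lambda^{-2}$ is a small enough negative power of $\Lambda$, this dominates the remainder and the nodes remain live.

Let $t$ now be the node in the claim. If $|g|\ge(|\varphi_0|+|\varphi_1|)/2$ there, we are done. Otherwise $|\varphi_1|\ge(|\varphi_0|+|\varphi_1|)/10$, because $|v|\le4$. Let $(\bar\xi,\bar p)$ be the continuation of $(\xi,p)$ to $[t,T]$ under the constant input $\bar v=v(t)$. Consider
\[
q(s)=\|\bar\xi(s)\|^2\,\varphi_1(\bar\xi(s),\bar p(s)).
\]
By (\ref{cascade}), $q$ is a combination of functions $s^je^{\lambda s}$ from a finite list that depends only on the plant. Each $\lambda$ is an integer combination of eigenvalues of $Df_0(0)$. So $q$ solves a fixed linear equation whose transition matrices on $[0,T]$ are moderate in both directions of time. Since $q(t)$ is appreciable, the vector formed by $q$ and its derivatives is appreciable throughout $[t,T]$. By Lemma \ref{l:remez} there is an appreciable $\mu_1\le|q(t)|$ such that
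\[
J=\{s\in[t,T]:|q(s)|<\mu_1\}
\]
has measure at most $\Lambda^{-2}$ and a moderate number of components. \emph{The attacker jams these components}, taken as half-open intervals.

Outside $J$, both $\bar\xi$ and $\varphi_1(\bar\xi,\bar p)$ are appreciable. Hence there is an appreciable $\mu_2$ such that $\|\xi\|\ge\mu_2$ and $|\varphi_1|\ge\mu_2$ at all times outside $J$ at which $(\xi,p)$ is within $\mu_2$ of $(\bar\xi,\bar p)$. Let $[t,s^*]\subset[t,T]$ be the largest interval on which this distance is at most $\mu_2$. All nodes in $[t,s^*]\setminus J$ are live.

Suppose that $|g|+|Fg|\le\nu$ at all of them. On each component of $[t,s^*]\setminus J$,
\begin{equation}\label{key}
v=-\frac{\varphi_0}{\varphi_1}+\frac g{\varphi_1},\qquad
\frac d{ds}\,\frac{\varphi_0}{\varphi_1}=\frac{\varphi_1Fg-gF\varphi_1}{\varphi_1^2}\quad\text{a.e.}
\end{equation}
So $v$ oscillates by at most $\Lambda^c\nu$ on each of these closed intervals. On the closure of each component of $J$ it is constant, by (C1). Therefore $|v-\bar v|\le\Lambda^c\nu$ on $[t,s^*]$. By Lemma \ref{l:flow}, $(\xi,p)$ stays within $\Lambda^c\nu$ of $(\bar\xi,\bar p)$ there. If $\Lambda^c\nu<\mu_2$, this forces $s^*=T$.

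Then (\ref{end}) gives $|v|\le\Lambda^c\nu+\Lambda^{-c_1}$ on $[t,T]$. Integrating backward from $T$ and comparing with the zero input, we get
\[
\|\xi(t)\|\le\Lambda^c(\nu+\Lambda^{-c_1}).
\]
If $\nu$ is a small enough negative power of $\Lambda$ and $c_1$ is large, this contradicts the liveness of $t$. So $|g|+|Fg|>\nu$ at some live node, and the claim is proved.

\emph{Step 3: $n$ independent variations.} Define
\[
e(s)=D\Phi^v_{0,s}(\xi(s))\,\hat f_1(\xi(s)),
\]
so that $p(s)\hat f_1(\xi(s))=p_0e(s)$. The vector $e(s)$ is determined by the node $s$. Both $e$ and $\dot e$ are moderate.

Start at any live node, with any unit $p_0$. By (\ref{det}), some $p\hat B_j(\xi)$ is appreciable. Apply the claim once for each outer factor of $\hat B_j$. We arrive at a live node $s$ where $p_0e(s)$ is appreciable.

Do this $n$ times in succession. The $j$-th time, choose $p_0$ orthogonal to $e(t_1),\dots,e(t_{j-1})$, and call the resulting node $t_j$. Then $\det(e(t_1),\dots,e(t_n))$ is appreciable. The total jamming time is at most $C\Lambda^{-2}\le\Lambda^{-1}$. Fix this attack and its input $v$.

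\emph{Step 4: exact steering.} Let $h$ be appreciable, with $t_n+h\le T$. For $\vartheta\in[-1/n,1/n]^n$, let $E(\vartheta)$ be the state reached at time $T$ from $\xi_0$ with the input $v+\sum_j\vartheta_j\mathbf 1_{[t_j,t_j+h]}$. By (\ref{cascade}), $E$ is a polynomial of degree at most $r$. It is moderate on the cube, so its coefficients are moderate. Moreover,
\[
\partial_jE(0)=D\Phi^v_{T,0}(\xi_0)\int_{t_j}^{t_j+h}e(s)\,ds .
\]
If $h$ is a small enough negative power of $\Lambda$, Step 3 shows that $DE(0)^{-1}$ is moderate. The map $\vartheta\mapsto\vartheta-DE(0)^{-1}E(\vartheta)$ therefore has Lipschitz constant $1/2$ on a ball of appreciable radius about $0$. By (\ref{end}) it moves the center by at most $\Lambda^{c-c_1}$. For large $c_1$ it has a fixed point, and there $E(\vartheta)=0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Let $m=1$ and let Assumption \ref{a:rank} hold. There is $N>0$, depending only on the plant, such that the following are equivalent.

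i) $\hat\Sigma$ is null controllable.

ii) For every $\beta>0$ there are $\tau>1$ and a $(\beta,\tau)$-resilient controller.

iii) There are $\kappa>0$, a class $\mathcal K$ function $\alpha$ and a controller such that
\[
\|x(t)\|\le\alpha(\|x(0)\|)\,(1+t)^{-N}e^{-N\sigma t},\qquad t\ge0,
\]
for all $x(0)$ near the origin and all $\kappa$-attacks.
\end{theorem}

\begin{proof}
Theorem \ref{t:suff} shows that i) implies ii). Taking $\beta>N\sigma$ shows that ii) implies iii).

We first fix $N$. Let $\Gamma(T)=\Lambda$ and $|v|\le4$. Choose $c_2>0$ so that all the maps $\Phi^v_{t,T}$, $t\in[0,T]$, are bounded by $\Lambda^{c_2}-1$ on the unit ball. By (\ref{rem}) there is $c_3>0$ such that, for a rescaled trajectory $X$ of the plant, the integral in (\ref{alek}) is at most $\eps\Lambda^{c_3}$ as long as $\|X\|\le\Lambda^{c_2}$. Set
\[
a=\frac1{c_1+c_2+c_3+1},\qquad N=\frac{r+1}a .
\]

Assume iii). Fix $\bar x\ne0$ and let $x(0)=\delta_{\eps_0}\bar x$ with $\eps_0$ small. By Lemma \ref{l:input}, under all $\kappa/2$-attacks,
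\begin{equation}\label{decay}
\|x(t)\|+|u(t)|\le\bar\eps\,\Gamma(t)^{-N},
\end{equation}
where $\bar\eps\to0$ as $\eps_0\to0$.

Let $0<\eps\le\bar\eps$, and consider a $\kappa/2$-attack under which $|u|\le4\eps$. Put $\Lambda=\eps^{-a}$, $\Gamma(T)=\Lambda$, $X=\delta_\eps^{-1}x$ and $v=u/\eps$. Since $\Lambda^{-N}=\eps^{r+1}$, (\ref{decay}) gives $\|X(T)\|+|v(T)|\le\eps$. Use (\ref{alek}) backward from $T$. As $\eps\Lambda^{c_3}<1$, the norm of $X$ cannot reach $\Lambda^{c_2}$ on $[0,T]$. Using (\ref{alek}) forward from $0$ as well, we obtain
\begin{equation}\label{both}
\|X(0)\|\le\Lambda^{c_2},\qquad \|\Phi^v_{T,0}(X(0))\|+|v(T)|\le\eps+\eps\Lambda^{c_3}\le\Lambda^{-c_1}.
\end{equation}

The input is not identically zero in the absence of DoS. Otherwise (\ref{both}) would hold for all small $\eps$, and $\|x(0)\|\le\eps\Lambda^{c_2}\to0$. We may thus apply Lemma \ref{l:peak} with $q_H=|u|$, $\gamma=0$ and $\kappa_0=\kappa/2$. It yields $H^0$, $t_0$ and $\eps=|u(t_0)|$ such that $|u|\le4\eps$ under every continuation of $H^0$ by an attack of duration at most $\eps^a=\Lambda^{-1}$. By (\ref{decay}), $t_0<T$. By (\ref{both}), the hypotheses of Proposition \ref{p:force} hold with $\xi_0=X(0)=\delta_{\eps_0/\eps}\bar x$. So this state of $\hat\Sigma$ can be steered to the origin. By scaling, so can $\bar x$.
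\end{proof}

\begin{remark}
Changing $f_0$ by $O(\|x\|^{r+1})$ and $f_1$ by $O(\|x\|^r)$ changes neither the weights nor $\hat\Sigma$. Property ii) is therefore decided by the $r$-jet of the plant. The implication from iii) to ii) is also worth noting. A controller with unlimited bandwidth that survives a tiny attack at the stated rate can be replaced by a sampled one that survives a positive percentage of DoS forever.
\end{remark}

\begin{remark}
The rate in iii) cannot simply be dropped. With $u=0$, the plant $\dot x_1=-x_1+u$, $\dot x_2=-x_2+x_1^2$ converges like $e^{-\sigma t}$. Likewise $\dot x_1=-x_1^3+u$, $\dot x_2=x_1^2-x_2^3$, for which $\sigma=0$, converges polynomially. Neither has a null controllable approximation.
\end{remark}

\section{Stability without a rate}\label{s:two}

Let $m=1$ and $r=2$, the first case in which the linearization is not controllable. Write $x=(y,z)$, where $y\in\R^{n_1}$ collects the coordinates of weight one. The plant reads
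\begin{equation}\label{quad}
\dot y=A_1y+bu+O(\varrho^2),\qquad \dot z=A_2z+Q(y,u)+O(\varrho^3),\qquad \varrho=\|y\|+|u|+\|z\|^{1/2},
\end{equation}
and $\hat\Sigma$ is obtained by deleting the remainders. The pair $(A_1,b)$ is controllable, and the eigenvalues of $A_2$ are the uncontrollable modes. The entries of $Q$ are quadratic forms with no term in $u^2$.

Let $\tilde Q$ be the symmetric bilinear form of $Q$, and let $G(s)=(\mathrm{adj}(sI-A_1)b,\ \det(sI-A_1))$. For a left eigenvector $\ell A_2=\lambda\ell$, define the polynomial
\[
\Pi_\ell(\omega)=\ell\,\tilde Q\big(G(\lambda/2+i\omega),\,G(\lambda/2-i\omega)\big).
\]
It is real and even when $\ell$ is real. The next lemma combines classical tools: spectral factorization \cite{Wil} and Brammer's cone argument \cite{Bra}. For related conditions see \cite{Bro}.

\begin{lemma}\label{l:hautus}
a) If $\ell$ is real and $\Pi_\ell\ge0$ on $\R$, there are a quadratic form $W$ and a nonzero linear form $\psi$ such that $\zeta=\ell z-W(y)$ satisfies $\dot\zeta=\lambda\zeta+\psi(y)^2$ along $\hat\Sigma$.

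b) $\hat\Sigma$ is null controllable if and only if $\Pi_\ell$ takes both signs on $\R$ for every real left eigenvector $\ell$ of $A_2$.
\end{lemma}

Part b) makes Theorem \ref{t:main} explicit for $r=2$. In this case the rate can also be removed.

\begin{theorem}\label{t:two}
Let $m=1$, let Assumption \ref{a:rank} hold with $r=2$, and suppose that $A_2$ has no eigenvalue on the imaginary axis. The following are equivalent.

i) $\Pi_\ell$ takes both signs for every real left eigenvector of $A_2$ with a positive eigenvalue.

ii) There is a $(\beta,\tau)$-resilient controller for some $\beta>0$ and $\tau>1$.

iii) There are $\kappa>0$, a class $\mathcal K$ function $\alpha$ and a controller such that $\|x(t)\|\le\alpha(\|x(0)\|)$ for all $t\ge0$, all $x(0)$ near the origin and all $\kappa$-attacks.
\end{theorem}

\begin{proof}
Assume i), and split $z$ into its unstable part $z_+$ and its stable part $z_-$. The subsystem $(y,z_+)$ of $\hat\Sigma$ satisfies the rank condition, so it is null controllable by Lemma \ref{l:hautus}. Once it is at rest, $z_-$ decays. Theorem \ref{t:suff}a) gives ii). Clearly ii) implies iii).

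Assume iii), and suppose that i) fails. Replacing $\ell$ by $-\ell$ if necessary, we have $\Pi_\ell\ge0$ with $\lambda>0$. Take $y(0)=0$ and a small $z(0)$ in the generalized eigenspace of $\lambda$, with $\ell z(0)>0$. By Lemma \ref{l:input}, $\varrho$ is then as small as we wish under all $\kappa/2$-attacks. Constants below do not depend on $z(0)$.

Choose $\gamma\in\,]\lambda/3,2\lambda/5]$ so that no eigenvalue of $A_2$ has real part $2\gamma$. Put $q=\|y\|+|u|$, so that $\dot z=A_2z+O(q^2+\|z\|^{3/2})$. Integrate the modes with real part below $2\gamma$ from their zero initial value. Integrate the others backward from infinity, which is allowed because $z$ is bounded. Absorbing the term $\|z\|^{3/2}$, we get
\[
\sup_te^{-2\gamma t}\|z(t)\|\le C\sup_te^{-2\gamma t}q(t)^2 .
\]
In particular $q\not\equiv0$. Apply Lemma \ref{l:peak} to $q$ with $a=1/(10n)$, and add to $H^0$ the single interval $[t_0,t_0+h[$, where $h=\eps^a$. Under this attack $\varrho(t)\le\min\{1,C\eps e^{\gamma(t-t_0)}\}$. Since $3\gamma>\lambda$,
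\[
\int_0^\infty e^{-\lambda(t-t_0)}\varrho^3\,dt\le C\eps^{\lambda/\gamma}\le C\eps^{5/2}.
\]
Along the plant, $\dot\zeta=\lambda\zeta+\psi(y)^2+O(\varrho^3)$. As $\zeta(0)>0$ and $\zeta$ is bounded, it follows that
\begin{equation}\label{cost}
\int_0^\infty e^{-\lambda(t-t_0)}\big(\psi(y)^2+\varrho^4\big)\,dt\le C\eps^{5/2}.
\end{equation}

Put $(A_1,b)$ in controller form, so that $\dot y_i=y_{i+1}+O(\varrho^2)$ for $i<n_1$. We claim that, for small $\eps$,
\begin{equation}\label{small}
\|y_1\|_{L^2(t_0,t_0+1)}\le\eps^{6/5}.
\end{equation}
Let $y_{k+1}$ be the last coordinate that occurs in $\psi$. If $k=0$, the claim follows from (\ref{cost}). Otherwise $Y=e^{-\lambda(t-t_0)/2}(y_1,\dots,y_k)$ solves a linear time-invariant system with $Y(0)=0$. By (\ref{cost}), its forcing term has $L^2$ norm at most $C\eps^{5/4}$. The stable modes of this system are thus $O(\eps^{5/4})$. Integrate the other modes backward from $t_0+L$, where $L=(4/\lambda)\log(1/\eps)$ and $\|Y(t_0+L)\|\le C\eps^2$. On $[t_0,t_0+1]$ they are $O(L^n\eps^{5/4})$. This proves (\ref{small}).

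On $[t_0,t_0+h]$ the input is constant. There $y_1$ differs by $O(\eps^2)$ from a solution $\bar y_1$ of a fixed linear equation of order $n_1+1$. The initial data of $\bar y_1$ are an invertible linear function of $(y,u)(t_0)$, so their size is at least $\eps/C$. By Taylor's formula,
\[
\|y_1\|_{L^2(t_0,t_0+h)}\ge h^{n_1+1/2}\eps/C-C\eps^2\ge\eps^{11/10}/C' .
\]
This contradicts (\ref{small}) when $z(0)$, and hence $\eps$, is small.
\end{proof}

\begin{remark}
Let $\dot x_1=u$ and $\dot x_2=x_1$, and for $\lambda\ge0$ add one of the equations
\[
\text{(A)}\quad\dot x_3=\lambda x_3+x_2^2+x_1^3,\qquad\qquad\text{(B)}\quad\dot x_3=\lambda x_3+x_1^2-x_2^2 .
\]
Plant (A) is, for $\lambda=0$, Jakubczyk's example \cite{Su83}. For every $\lambda$ the brackets of length at most four span $\R^3$ at the origin, and $[f_1,[f_1,f_0]](0)=0$. By \cite{Su87} the plant is small-time locally controllable, in both directions of time. Without DoS, small inputs bring it to rest in finite time. But $\Pi\equiv1$. Under $\kappa$-attacks, however small $\kappa$ is, no controller achieves the rate $t^{-N}$ if $\lambda=0$, and none achieves Lyapunov stability if $\lambda>0$.

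Plant (B) is not small-time locally controllable, since $[f_1,[f_1,f_0]](0)\notin S_1$ \cite{Su83}. Here $\Pi(\omega)=\omega^2+\lambda^2/4-1$. For $\lambda<2$ every rate is achievable under a positive percentage of DoS. For $\lambda\ge2$ stability is impossible.
\end{remark}

\section{Conclusions}\label{s:conc}

For single-input control-affine plants with the rank condition, local resilient stabilization at an arbitrary rate is equivalent to null controllability of the homogeneous approximation. Terms of higher order can make a plant controllable, but they cannot give it this property. At second order, and with no uncontrollable mode on the imaginary axis, a sign test on finitely many eigenspaces decides resilient stability itself.

Several questions remain. With two or more inputs a controller can use different inputs at different scales, and (\ref{key}) no longer determines the input, so we have only sufficiency. For $r>2$ we have not characterized resilient stability without a rate. The attacks built here depend on the controller and use arbitrarily short intervals, as Assumption \ref{a:dos} permits. We claim no converse for attackers with a fixed minimum interval length, or for randomized controllers whose choices the attacker cannot observe.

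\section{Appendix}

\textbf{Proof of Lemma \ref{l:flow}.} We have $T\le\Lambda$ and $\|e^{A_kt}\|\le C\Lambda^n$ for $|t|\le T$. Apply variation of constants to (\ref{cascade}) for $k=1,\dots,r$ in turn. By induction, $\xi^{(k)}(t)$ is a polynomial of degree at most $k$ in $\xi(s)$ with moderate coefficients. Differentiating $t'\mapsto\Phi^v_{t,t'}(X(t'))$ gives (\ref{alek}). The last statement follows from $p(t)=p(s)D\Phi^v_{s,t}(\xi(t))$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{l:input}.} The rank condition implies $f_1(0)\ne0$. Replace the attack after time $t$ by the single interval $[t,t+\kappa/2[$. By (C2) this does not change $u(t)$, and by (C1) this value is held. Integrate the component of (\ref{plant}) along $f_1(0)$ over the interval. For small $B(0)$ this gives $\frac\kappa4\|f_1(0)\|\,|u(t)|\le(2+C\kappa)B(t)$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{l:peak}.} Let $K=1/(2^a-1)$, assume $(K+1)\bar\eps^a\le\kappa_0$, and put $\tilde q_H(t)=e^{-\gamma t}q_H(t)$. For a $\kappa_0$-attack $H\subset[0,t[$, call $(H,t)$ admissible if
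\[
|H|\le Kq_H(t)^a\qquad\text{and}\qquad\tilde q_H(s)\le2\tilde q_H(t)\ \text{ for all }s\le t .
\]
Let $M$ be the supremum of $\tilde q_H(t)$ over admissible pairs. It is finite. It is positive because $(\emptyset,t)$ is admissible when $\tilde q_\emptyset(t)$ exceeds half its supremum. Choose an admissible $(H^0,t_0)$ with $M_0:=\tilde q_{H^0}(t_0)>M/2$.

Let $H$ be as in the statement. Then $|H|\le(K+1)\eps^a=K(2\eps)^a\le\kappa_0$. Suppose that $\sup\tilde q_H>4M_0$, and pick $t$ at which $\tilde q_H$ exceeds half its supremum. Then $\tilde q_H(t)>2M_0$, so $t>t_0$ and $q_H(t)>2\eps$. Hence $(H\cap[0,t[\,,t)$ is admissible with a value above $M$, which is impossible. \hfill$\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{l:remez}.} Cut the interval into at most $C(1+T)$ pieces, so short that on each the vector $(q,\dots,q^{(d-1)})$ changes by at most half its initial maximum norm. On each piece there is then $k<d$ with $|q^{(k)}|\ge\mu/2$ throughout. If $k=0$, the set misses the piece. Otherwise, by Rolle's theorem, each equation $q=\pm\vartheta\mu$ has at most $k$ roots there, which bounds the number of components. On a component of length $l$, the $k$-th finite difference with step $l/k$ gives $(l/k)^k\mu/2\le2^k\vartheta\mu$. \hfill$\blacksquare$

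\medskip
\textbf{Proof of Lemma \ref{l:hautus}.} In controller form, the trajectories of the $y$-subsystem of $\hat\Sigma$ are $(y,v)=G(D)\phi$, where $D=d/dt$ and $\phi=y_1$. To a quadratic form $\sum\Psi_{ij}\phi^{(i)}\phi^{(j)}$ with symmetric coefficients associate the symbol $\sum\Psi_{ij}s^is'^j$. Differentiation in time multiplies the symbol by $s+s'$. So if the symbol of a quadratic form in $(y,v)$ vanishes on the line $s+s'=\lambda$, division by $s+s'-\lambda$ shows that the form equals $\dot W-\lambda W$ for a quadratic form $W(y)$. The symbol $\Psi_\ell$ of $\ell Q$ restricts to $\Pi_\ell$ on that line.

It follows that $\Pi_\ell\not\equiv0$ for every left eigenvector, real or complex. Otherwise $\zeta=\ell z-W(y)$ would satisfy $\dot\zeta=\lambda\zeta$. All states reachable from the origin would lie in $\{\zeta=0\}$, whereas by \cite{Kre} they form a set with nonempty interior.

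a) Since $Q$ has no term in $v^2$, the even polynomial $\Pi_\ell$ has degree at most $2n_1-2$. If it is nonnegative, it equals $|\pi(\lambda/2+i\omega)|^2$ for a nonzero real polynomial $\pi$ of degree less than $n_1$. Put $\psi(y)=\pi(D)\phi$, and apply the division to $\ell Q-\psi^2$.

b) Necessity follows from a), because $\zeta>0$ is then preserved. For sufficiency, $y$ can first be steered to zero. For a real $\phi\in C_c^\infty(]0,\infty[)$, set
\[
k(\phi)=\int e^{-A_2t}Q(G(D)\phi)\,dt .
\]
The corresponding input steers $(0,-k(\phi))$ to the origin.

Integration by parts shows that the bilinear form of $\ell k$ is $\int e^{-\lambda t}\phi_2\,\Psi_\ell(D,\lambda-D)\phi_1\,dt$. Since $\Pi_\ell\not\equiv0$, every left eigenvector has $\ell k(\phi)\ne0$ for some $\phi$. For real $\ell$, Parseval's identity gives
\[
2\pi\,\ell k(\phi)=\int\Pi_\ell(\omega)|\tilde\phi(\omega)|^2\,d\omega,
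\]
where $\tilde\phi$ is the Fourier transform of $e^{-\lambda t/2}\phi$. Concentrating $\tilde\phi$ where $\Pi_\ell<0$ makes this negative.

By compactness, finitely many functions $\phi_1,\dots,\phi_l$ serve all unit eigenvectors in both respects. A shift in time preserves both properties, so we may give them disjoint supports in some interval $]0,L[$. Enlarge $L$ so that distinct eigenvalues $\lambda$ give distinct numbers $e^{-\lambda L}$. Then $Z=e^{-A_2L}$ has the same left eigenvectors as $A_2$.

Let $\mathcal C$ be the convex cone generated by the vectors $Z^jk(\phi_i)$, $j\ge0$. Scaled translates of the $\phi_i$ by multiples of $L$ have disjoint supports, so every element of $\mathcal C$ is of the form $k(\phi)$. It remains to show that $\mathcal C$ is the whole space.

If not, its dual cone is nonzero, closed and invariant under $\ell\mapsto\ell Z$. It contains no line. Otherwise the complexification of its largest subspace would contain an eigenvector that annihilates every $k(\phi_i)$. The dual cone thus has a compact base, and Brouwer's theorem gives a real eigenvector $\ell$ in it. Then $\ell k(\phi_i)\ge0$ for all $i$, contrary to the choice of the $\phi_i$. \hfill$\blacksquare$

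\end{document}
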